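# A Short Proof of the Utility Guarantees for Differentially Private Network Assortativity

Claude

*Autonomous unpublished manuscript*

## Abstract

Assortativity records whether the nodes of a network tend to be joined to nodes of similar degree. Ma, Ouyang and Hu proposed three algorithms, $\mathbf{Local_{ru}}$, $\mathbf{Shuffle_{ru}}$ and $\mathbf{Decentral_{ru}}$, that estimate the numerator of the assortativity coefficient from randomized reports. Their main result states that the estimators are unbiased and bounds their mean squared error (MSE). Its proof enumerates covariances and expands polynomials of degree eight term by term.

We replace that proof by two short elementary lemmas, which treat all three algorithms together. After correcting misprints in the estimators, we obtain unbiasedness in each case. For the first two algorithms we obtain the stated MSE bounds, each with one term removed. The bound stated for the third algorithm is false on cycles. We prove it on exactly those families of graphs where it is true, and give a corrected bound for all graphs.

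## 1 Introduction

Degree correlations are among the basic structural features of a network, and they are usually summarized by Newman's assortativity coefficient [10]. Computing it requires the edges and degrees of the network. In a social network these are personal data, so one would like to estimate the coefficient under differential privacy (DP) [4].

Ma, Ouyang and Hu [9] initiated the study of this problem. They gave three estimators for the numerator of the coefficient, which determines its sign. Their main result is a utility theorem, consisting of an unbiasedness statement and an MSE bound for each estimator [9, Theorems 4.2, 4.3, 4.6, 4.7, 4.10 and 4.11]. Its core is Theorem 4.3, whose calculation the other two MSE proofs reuse. That calculation splits an edge sum into three variance and covariance sums, evaluates Laplace moments up to order eight, and subtracts two long expansions containing fourfold sums.

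These steps become unnecessary if the random variables are centered before anything is expanded. The error in the edge sum is then a sum of uncorrelated terms. The rest of the estimator is a quadratic function of one sum of independent variables. This work makes the following contributions.

- We give a self-contained proof of the utility theorem. It has no covariance sums, and the only nonzero Laplace moments it evaluates are the second and the fourth.
- For $\mathbf{Local_{ru}}$ and $\mathbf{Shuffle_{ru}}$, our bounds imply those of [9] with no added hypothesis. The same argument gives the exact order of the MSE of $\mathbf{Local_{ru}}$ on graphs with no isolated node and no dominant hub.
- For $\mathbf{Decentral_{ru}}$, we show that a logarithmic term is missing from the bound of [9], and that this term is necessary.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 describes the estimators and states the results. Sections 5 and 6 discuss their scope and conclude. The Supplementary Material contains the complete proofs.

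## 2 Related Work

Two lines of research are relevant: assortativity itself, and the private estimation of graph statistics.

### 2.1 Non-private network assortativity analysis

Newman [10] defined the assortativity coefficient as the correlation between the degrees at the two ends of a random edge. He then extended the study to general mixing patterns [11]. We need only the definition.

### 2.2 Private graph statistics

Imola et al. [8] analyzed locally private estimators of star and triangle counts. Sun et al. [13] introduced decentralized DP for users who see beyond their own neighbors. Rutter et al. [12] studied the private release of indices of assortative mixing by node attributes. D'Silva et al. [2] bounded the sensitivity of assortativity in the central model.

Hillebrand et al. [6] constructed unbiased estimators for polynomials of Laplace-perturbed data. Calmon et al. [1], Hillebrand et al. [5] and Du et al. [3] extended such debiasing to further functions and noise distributions.

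The closest work is [9], which contains the only earlier proof of the utility theorem that we know. The estimators and their correction constants come from that paper, and our computation of the mean in Lemma A.1 is essentially the one given there. Our tools are classical. The expansion into uncorrelated terms is an elementary case of Hoeffding's decomposition [7], and the fourth-moment estimate is the one in Cantelli's proof of the strong law of large numbers. Both are derived where they are used.

## 3 Preliminary

### 3.1 Notations

Let $G$ be a simple undirected graph with nodes $v_1,\dots,v_n$, where $n\ge3$, and with $M\ge1$ edges. Its adjacency matrix is $(a_{ij})$. The symbol $\sum_{j<i}$ denotes a sum over all pairs $1\le j<i\le n$. Logarithms are natural.

**Table 1: Basic notations**

| Symbol | Description |
|---|---|
| $d_i$ | Degree of $v_i$ |
| $D$ | Maximum degree ($d_{\max}$ in [9]) |
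| $T_i=\sum_j a_{ij}d_j$ | Sum of the degrees of the neighbors of $v_i$ |
| $X=\sum_{j<i}a_{ij}d_id_j=\frac12\sum_i d_iT_i$ | Sum of degree products over edges |
| $s=\frac12\sum_i d_i^2$ | Sum of $\frac12(d_i+d_j)$ over edges |

Since $\sum_i d_i=2M$, $T_i\le D^2$ and $\sum_iT_i=2s$, we have

$$2M\le nD,\qquad \sum_iT_i^2\le 2sD^2. \tag{1}$$

### 3.2 Assortativity Coefficient

The numerator of the assortativity coefficient, called the *assortativity factor* in [9], is

$$q=\frac XM-\frac{s^2}{M^2}.$$

As in [9], the goal is to estimate $q$ when $M$ is known.

### 3.3 Differential Privacy

A random output is $(\varepsilon,\delta)$-edge DP if $\Pr_G(S)\le e^{\varepsilon}\Pr_{G'}(S)+\delta$ for every event $S$ and all graphs $G,G'$ that differ in one edge. The algorithms use two standard mechanisms.

**Randomized Response [14].** Each bit $a_{ij}$ with $j<i$ is flipped with probability $p=1/(e^{\varepsilon_1}+1)$, giving $\tilde a_{ij}$. Write

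$$\hat a_{ij}=\frac{\tilde a_{ij}-p}{1-2p}=a_{ij}+\eta_{ij}.$$

Then $\eta_{ij}$ has mean zero and variance

$$\sigma^2=\frac{p(1-p)}{(1-2p)^2}=\frac{e^{\varepsilon_1}}{(e^{\varepsilon_1}-1)^2}.$$

**Laplacian Mechanism [4].** Each degree is reported as $\tilde d_i=d_i+z_i$, where $z_i\sim\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$. This distribution is symmetric and has finite moments of all orders, with $\mathbb Ez_i^2=2b^2$ and $\mathbb Ez_i^4=24b^4$. Put

$$m_i=\mathbb E\tilde d_i^{\,2}=d_i^2+2b^2,\qquad N=\sum_i m_i=2s+2nb^2.$$

All the noise variables $z_i$ and $\eta_{ij}$, and the $w_i$ of Subsection 4.3, are mutually independent.

### 3.4 Utility Metrics

The error of an estimator $\hat q$ is $\mathrm{MSE}(\hat q)=\mathbb E(\hat q-q)^2$. It equals the variance $\mathbb V(\hat q)$ when $\hat q$ is unbiased. Implied constants in the lemmas are absolute. In the other results they may depend on the fixed privacy parameters, but never on the graph.

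## 4 Schemes

The three estimators of [9] have the common form

$$\hat q_k=\frac{X_k}{M}-\frac{Y}{M^2},\qquad Y=\Big(\frac12\sum_i\tilde d_i^{\,2}-(n+2)b^2\Big)^2-(5n+4)b^4, \tag{2}$$

for $k=1,2,3$. They differ in the scale $b$ and in the estimate $X_k$ of $X$. Table 2 previews the results, using the abbreviations

$$K=\frac{n^3D^6}{M^4},\qquad L=\log\frac n\delta .$$

**Table 2: Upper bounds on the MSE, up to constant factors**

| Algorithm | Stated in [9] | Proved here |
|---|---|---|
| $\mathbf{Local_{ru}}$ | $\frac{n^2D^4}{M^2}+\frac{n^3D^2}{M^2}+K$ | $\frac{n^2D^4}{M^2}+K$ |
| $\mathbf{Shuffle_{ru}}$ | $\frac{n^{1+\alpha}D^4}{M^2}+\frac{n^3D^2}{M^2\log^2n}+\frac{K}{\log^2n}$ | $\frac{n^{1+\alpha}D^4}{M^2}+\frac{K}{\log^2n}$ |
| $\mathbf{Decentral_{ru}}$ | $K$ (false in general) | $K+\frac{NL^2}{M^2}$ |

*Remark.* Equation (2) corrects two misprints in [9].

1. The pseudocode there adds $Y/M^2$. We subtract it, as the equations and proofs of [9] do.
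2. For $\mathbf{Shuffle_{ru}}$, the constants in $Y$ are printed with $1/\varepsilon_0$ in place of the actual noise scale $b=1/(\alpha\varepsilon_0)$. The proof in [9] needs the actual scale. We check after the proof of Theorem 4.3 that the printed version is biased.

Algorithm 3 of [9] also redraws the noisy degrees in its second loop. Those values are never sent, so they play no role.

### 4.1 One-Round LDP Algorithm for Assortativity Factor

In $\mathbf{Local_{ru}}$, users report randomized bits with budget $\varepsilon_1$ and noisy degrees with $b=1/\varepsilon_2$. The collector computes

$$X_1=\sum_{j<i}\hat a_{ij}\tilde d_i\tilde d_j.$$

The following statement implies [9, Theorems 4.2 and 4.3].

**Theorem 4.1.** *For all $\varepsilon_1,\varepsilon_2>0$, the estimator $\hat q_1$ is unbiased. For fixed $\varepsilon_1,\varepsilon_2$,*

$$\mathrm{MSE}(\hat q_1)=O\Big(\frac{n^2D^4}{M^2}+\frac{n^3D^6}{M^4}\Big).$$

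The proof also gives a sharper bound in terms of the degree sequence.

**Corollary 4.2.** *Fix $\varepsilon_1,\varepsilon_2>0$. If $G$ has no isolated node, then $\mathrm{MSE}(\hat q_1)=O(s^2/M^2)=O(D^2)$. If also $D^2\le s$, then $\mathrm{MSE}(\hat q_1)=\Theta(s^2/M^2)$.*

### 4.2 Two-Round Algorithm for Assortativity Factor with Shuffling

$\mathbf{Shuffle_{ru}}$ divides a local budget $\varepsilon_0$ using a parameter $\alpha\in(0,1)$, so that $b=1/(\alpha\varepsilon_0)$ and $\varepsilon_1=(1-\alpha)\varepsilon_0$. The noisy degrees are collected and broadcast first. User $v_i$ then sends $d_i\sum_{j=1}^{i-1}\hat a_{ij}\tilde d_j$ through a shuffler. Whatever their order, the messages add up to

$$X_2=\sum_{j<i}\hat a_{ij}d_i\tilde d_j.$$

The next statement implies [9, Theorems 4.6 and 4.7].

**Theorem 4.3.** *For all $\varepsilon_0>0$ and $\alpha\in(0,1)$, the estimator $\hat q_2$ is unbiased. For fixed $\alpha$ and $\varepsilon_0=\log n+O(1)$, as $n\to\infty$,*

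$$\mathrm{MSE}(\hat q_2)=O\Big(\frac{n^{1+\alpha}D^4}{M^2}+\frac{n^3D^6}{M^4\log^2n}\Big).$$

### 4.3 Computing Assortativity Factor from Extended Local Views

In $\mathbf{Decentral_{ru}}$, user $v_i$ knows $T_i$, and the degrees are reported with $b=2/\varepsilon_1$. Given $\delta\in(0,1]$, put $d_i^*=\tilde d_i+b\log(1/\delta)$. Let $\Delta$ be twice the sum of the two largest $d_i^*$.

User $v_i$ then reports $T_i+\Delta w_i$, where $w_i\sim\mathrm{Lap}(1/\varepsilon_2)$. This is the noise $\mathrm{Lap}(\Delta/\varepsilon_2)$ of [9], written so that it is also defined when $\Delta\le0$. The collector computes

$$X_3=\frac12\sum_i\tilde d_i\,(T_i+\Delta w_i).$$

**Theorem 4.4.** *For all $\varepsilon_1,\varepsilon_2>0$, the estimator $\hat q_3$ is unbiased. For fixed $\varepsilon_1,\varepsilon_2$, uniformly in $\delta$,*

$$\mathrm{MSE}(\hat q_3)=O\Big(\frac{n^3D^6}{M^4}+\frac{NL^2}{M^2}\Big).$$

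The first assertion is [9, Theorem 4.10]. The bound in [9, Theorem 4.11] lacks the second term, because its proof treats the random scale $\Delta$ as a number of order $D$. That term cannot be dropped.

**Proposition 4.5.** *For fixed $\varepsilon_1,\varepsilon_2>0$, uniformly in $G$ and $\delta$, we have $\mathrm{MSE}(\hat q_3)=\Omega(NL^2/M^2)$.*

Hence the bound $O(K)$ of [9] holds on a family of graphs if and only if $NL^2/M^2=O(K)$, and Theorem 4.4 proves it on every such family. Since $N=O(nD^2)$ and $2M\le nD$, this includes all families with $D=\Omega(L)$. On the $n$-cycle with $\delta$ fixed, the MSE is $\Theta(\log^2n/n)$, whereas $K=64/n$.

## 5 Discussion

The question of tight MSE bounds is raised in [9, Section 6]. Corollary 4.2 answers it for $\mathbf{Local_{ru}}$ when no node is isolated and no node supplies more than half of $\sum_i d_i^2$. For graphs without isolated nodes that have $M=\Theta(n)$ and $D=O(\sqrt n)$, it improves the bound $O(n^2)$ of [9] to $O(n)$. Our lower bounds concern these particular estimators and say nothing about other private algorithms.

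The privacy and complexity statements of [9] are separate from the utility theorem, and we neither use nor reprove them. In particular, Theorem 4.3 should not be read as confirming the privacy of $\mathbf{Shuffle_{ru}}$, whose first round is not shuffled. The event that the first reported degree exceeds $d_1(G)+\frac12$ has probability $\frac12e^{-1/(2b)}$ on $G$. Its probability is $1-\frac12e^{-1/(2b)}$ once an edge is added at $v_1$. When $\varepsilon_0=\log n+O(1)$, these probabilities tend to $0$ and $1$. So for fixed $\varepsilon$, fixed $\delta<1$ and large $n$, the collector's view is not $(\varepsilon,\delta)$-edge DP.

## 6 Conclusion

The utility of the three estimators of Ma, Ouyang and Hu follows from a fourth-moment estimate and an expansion into uncorrelated terms. This argument strengthens the bounds for $\mathbf{Local_{ru}}$ and $\mathbf{Shuffle_{ru}}$, and it determines exactly when the bound stated for $\mathbf{Decentral_{ru}}$ is valid.

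## Supplementary Material

### Proof of Theorem 4.1

We begin with two lemmas, one for each term of (2). They apply to all three algorithms.

**Lemma A.1.** *We have $\mathbb EY=s^2$ and $\mathbb V(Y)=O(b^2N^3)$.*

*Proof.* Put

$$\xi_i=\tfrac12(\tilde d_i^{\,2}-m_i)=d_iz_i+\tfrac12z_i^2-b^2,\qquad Z=\sum_i\xi_i,\qquad \mu=s-2b^2.$$

Then $Y=(\mu+Z)^2-(5n+4)b^4$. The $\xi_i$ are independent, with mean zero and $\mathbb E\xi_i^2=2b^2d_i^2+5b^4$. Therefore

$$\mathbb EZ^2=4b^2s+5nb^4\le3b^2N, \tag{A.1}$$

and $\mathbb EY=(s-2b^2)^2+4b^2s+5nb^4-(5n+4)b^4=s^2$.

Write $z_i=bu_i$ with $u_i\sim\mathrm{Lap}(1)$. Both $d_i$ and $b$ are at most $\sqrt{m_i}$, so $|\xi_i|\le b\sqrt{m_i}\,(1+|u_i|+u_i^2)$. Thus $\mathbb E\xi_i^4=O(b^4m_i^2)$. A term of $Z^4$ in which some index occurs exactly once has mean zero, so

$$\mathbb EZ^4\le\sum_i\mathbb E\xi_i^4+3(\mathbb EZ^2)^2=O(b^4N^2).$$

Finally, $|\mu|\le N$ and $b^2\le N$ give

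$$\mathbb V(Y)=\mathbb V(2\mu Z+Z^2)\le8\mu^2\,\mathbb EZ^2+2\,\mathbb EZ^4=O(b^2N^3).\qquad\square$$

**Lemma A.2.** *For $k=1,2,3$, we have $\mathbb EX_k=X$ and $\mathbb V(X_k)\le 2b^2D^2N+R_k$, where*

$$R_1=\sigma^2\sum_{j<i}m_im_j,\qquad R_2=\sigma^2\sum_{j<i}d_i^2m_j,\qquad R_3=\frac1{2\varepsilon_2^2}\sum_i\mathbb E\big(\Delta^2\tilde d_i^{\,2}\big).$$

*Proof.* Let $T_j'=\sum_{i=j+1}^na_{ij}d_i$, so that $0\le T_j'\le T_j$. Substituting $\hat a_{ij}=a_{ij}+\eta_{ij}$ and $\tilde d_i=d_i+z_i$ gives

$$
\begin{aligned}
X_1-X&=\sum_iT_iz_i+\sum_{j<i}a_{ij}z_iz_j+\sum_{j<i}\eta_{ij}\tilde d_i\tilde d_j,\\
X_2-X&=\sum_jT_j'z_j+\sum_{j<i}\eta_{ij}d_i\tilde d_j,\\
X_3-X&=\frac12\sum_iT_iz_i+\frac12\sum_iw_i\Delta\tilde d_i.
\end{aligned}
\tag{A.2}
$$

In each line the individual terms have mean zero and are pairwise uncorrelated. Indeed, any term, and any product of two different terms, has a mean-zero factor that is independent of the remaining factors. If some $\eta_{ij}$ or $w_i$ is present, it is such a factor, since $\Delta$ and the noisy degrees depend only on $z=(z_1,\dots,z_n)$. Otherwise the terms are multiples of distinct square-free monomials in $z$, and some $z_i$ occurs exactly once.

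So the variances add. The last sum in line $k$ contributes exactly $R_k$. By (1), the other sums contribute at most

$$2b^2\sum_iT_i^2+4b^4M\le2b^2\,(2sD^2+nDb^2)\le2b^2D^2N.\qquad\square$$

*Proof of Theorem 4.1.* The two lemmas give $\mathbb E\hat q_k=q$ for $k=1,2,3$. Since $\mathbb V(U-W)\le2\mathbb V(U)+2\mathbb V(W)$, they also give

$$\mathrm{MSE}(\hat q_k)=O\Big(\frac{R_k}{M^2}+\frac{b^2D^2N}{M^2}+\frac{b^2N^3}{M^4}\Big). \tag{A.3}$$

Suppose that $b=O(1)$, so that $N=O(nD^2)$. Then $N^3/M^4=O(K)$. Also $D^2N/M^2=O(K)$, because $M\le nD$. Hence

$$\mathrm{MSE}(\hat q_k)=O\Big(\frac{R_k}{M^2}+b^2K\Big). \tag{A.4}$$

For $k=1$, both $b$ and $\sigma$ are constants, and $R_1\le\sigma^2N^2=O(n^2D^4)$. $\square$

### Proof of Corollary 4.2

Without isolated nodes we have $n\le2s$, so $N=\Theta(s)$. Moreover, $D^2\le2s$ and $s\le MD\le M^2$. Each term of (A.3) is therefore $O(s^2/M^2)$, and $s^2/M^2\le D^2$.

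For the lower bound, let $\rho_k$ be the last sum in line $k$ of (A.2), including the factor $\frac12$ when $k=3$. It has mean zero given $z$, while $\hat q_k-\rho_k/M$ is a function of $z$. The two are thus uncorrelated, and for every graph and every $k$,

$$\mathrm{MSE}(\hat q_k)\ge R_k/M^2. \tag{A.5}$$

If $D^2\le s$, then $m_i\le s+2b^2\le N/2$ for all $i$. Hence $R_1=\frac{\sigma^2}2\big(N^2-\sum_im_i^2\big)\ge\sigma^2N^2/4\ge\sigma^2s^2$. $\square$

### Proof of Theorem 4.3

Unbiasedness was proved above. Here $b=O(1/\log n)$ and $\sigma^2=O(e^{-(1-\alpha)\varepsilon_0})=O(n^{\alpha-1})$. So $R_2\le\sigma^2N^2=O(n^{1+\alpha}D^4)$, and (A.4) gives the bound. $\square$

*The printed constants.* Replace $b$ by $c=1/\varepsilon_0<b$ in the two constants of (2), and put $\kappa=(n+2)(b^2-c^2)>0$. In the notation of Lemma A.1, $Y$ becomes $(\mu+\kappa+Z)^2-(5n+4)c^4$. Its mean is

$$s^2+2\mu\kappa+\kappa^2+(5n+4)(b^4-c^4),$$

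which exceeds $s^2$ whenever $s\ge2b^2$. The second correction in the Remark is therefore necessary.

### Proof of Theorem 4.4

Unbiasedness was proved above, and $b$ is constant. By (A.4), it remains to bound $R_3$.

Let $t=\max_i(|z_i|-b\log n)_+$, where $x_+=\max(x,0)$. A union bound gives $\Pr(t>x)\le e^{-x/b}$ for $x\ge0$, so $\mathbb Et^4\le24b^4$. Since $|\Delta|\le4(D+bL+t)$, we get $\mathbb E\Delta^4=O\big((D+L)^4\big)$.

Next, $\sum_i\tilde d_i^{\,2}=N+2Z$ has second moment $N^2+4\,\mathbb EZ^2=O(N^2)$ by (A.1). The Cauchy–Schwarz inequality now gives

$$R_3=O\big((D^2+L^2)N\big).$$

Insert this in (A.4) and recall that $D^2N/M^2=O(K)$. $\square$

### Proof of Proposition 4.5

Fix $i$. Let $A_i$ be the event that exactly two of the variables $z_j$ with $j\ne i$ exceed $b\log n$. Each does so with probability $1/(2n)$. For $n\ge3$, it follows that

$$\Pr(A_i)=\binom{n-1}2\frac1{4n^2}\Big(1-\frac1{2n}\Big)^{n-3}\ge\frac1{36}\cdot\frac12=\frac1{72}.$$

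On $A_i$, two of the $d_j^*$ are at least $bL$, so $\Delta\ge4bL$. The event $A_i$ is independent of $\tilde d_i$, and therefore

$$\mathbb E\big(\Delta^2\tilde d_i^{\,2}\big)\ge\frac{16b^2L^2m_i}{72}.$$

Summing over $i$ gives $R_3\ge b^2NL^2/(9\varepsilon_2^2)$, and (A.5) completes the proof. $\square$
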